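# Exploration-Driven Policy Iteration: Subexponential Convergence, Occupancy Geometry, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case complexity of $\varepsilon$-greedy policy iteration, the form of Howard's algorithm in which the evaluated policy plays a uniformly random action with probability $\varepsilon$. Without exploration, Howard's algorithm can take exponentially many iterations. With exploration, the best available bound free of the discount factor and of the numerical data has been the general $O(k^n/n)$ bound of Mansour and Singh (1999), for $n$ states and $k$ actions.

We prove that, for $k2^{-n}\le\varepsilon\le 1/2$, the worst-case number of iterations is
$$\exp\Big(\Theta\big(\sqrt{n\ln(k/\varepsilon)}\big)\Big).$$
The upper bound holds for all rewards, transition probabilities and discount factors. It also covers Howard's algorithm on any Markov decision process whose actions change transition probabilities by bounded factors. It rests on a dimension-saving approximation of occupancy vectors on a logarithmic scale.

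An explicit binary counter attains the bound, already with two actions. For fixed $k$, policy iteration is therefore subexponential exactly when the exploration rate is $2^{-o(n)}$.

**Contents.** 1. Introduction and Position in the Literature · 2. Exploratory Policies and Their Occupancy Flows · 3. Algorithms for Improvement and Approximation ·  4. Convergence Theory for Exploratory Policy Iteration · 5. Lower Bounds and the Exact Order of Growth · 6. Coda · A. Complete Proofs · B. Auxiliary Lemma

## 1. Introduction and Position in the Literature

Policy iteration is one of the classical ways of solving a Markov decision process (MDP). It alternates exact evaluation of a policy with greedy improvement at every state (Howard, 1960; Puterman, 1994). In reinforcement learning, the evaluated policy must usually keep trying all actions, and the standard choice is an $\varepsilon$-greedy policy. The resulting algorithm is the exact version of on-policy control. It terminates at the best policy among those giving each action probability at least $\varepsilon/k$ (Sutton and Barto, 2018, Section 5.4).

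A basic question about any form of policy iteration is whether it admits a subexponential bound that holds uniformly over rewards, transitions and discount factors. For the purely greedy algorithm the answer is negative. We show that for the $\varepsilon$-greedy algorithm it is positive, and we identify the exponent up to a constant factor.

### 1.1 Position of the Present Paper among Known Bounds

Three lines of work bear on the question.

- **Combinatorial upper bounds.** Mansour and Singh (1999) proved the bound $O(k^n/n)$, and Hollanders et al. (2016) improved its constant. Subexponential bounds are known for deterministic MDPs with rewards of bounded bit-size (Mukherjee and Kalyanakrishnan, 2025).

- **Numerical upper bounds.** Policy iteration is strongly polynomial for a fixed discount factor (Ye, 2011; Hansen et al., 2013; Scherrer, 2016). These analyses, like that of Kitahara and Mizuno (2013) for the simplex method, depend on the ratio between large and small state occupancies. Exploration still allows exponentially large ratios. Post and Ye (2015) exploit the scales of occupancies to analyze the simplex method on deterministic MDPs.

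- **Lower bounds.** Building on Friedmann (2009), Fearnley (2010) proved an exponential lower bound, which Hollanders et al. (2012) extended to discounted MDPs. Zhong and Ye (2026) obtain exponential behavior on deterministic MDPs with boundedly many actions per state. Christ and Yannakakis (2023) show that superpolynomial behavior survives random perturbation of the nonzero parameters.

To our knowledge, none of these results yields a bound of $2^{o(n)}$ for $\varepsilon$-greedy policy iteration, even when $k=2$ and $\varepsilon=1/2$.

### 1.2 From Counting Policies to Counting Occupancy Profiles

Suppose the occupancy vectors of a group of policies agree within a factor $W$ at every state. A greedy step into this group achieves at least a $1/W$ fraction of the improvement offered by any member. The running time is thus governed by $W$ times the number of groups needed to cover all policies.

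Exploration makes this number small. When two occupancy vectors differ greatly at one state, conservation of flow forces them to differ at many states. Put $\kappa\asymp\ln(k/\varepsilon)$. We show that accuracy $W=e^{O(\tau)}$ costs about $n\kappa/\tau$ bits. The two costs balance at $\tau=\sqrt{n\kappa}$.

### 1.3 Contributions of the Present Paper

1. We prove an approximation theorem for logarithmic occupancy vectors, with no logarithmic loss in its leading term.
2. We bound Howard's algorithm by $k\exp(O(\sqrt{n\ln C}))$ iterations whenever the actions at each state have transition probabilities within a factor $C$ of one another.
3. We construct MDPs on which $\varepsilon$-greedy policy iteration matches this exponent.

### 1.4 Organization of the Paper

Section 2 sets up occupancy flows, and Section 3 describes the algorithms. Sections 4 and 5 state the upper and lower bounds with proof sketches. Section 6 discusses what remains open. The appendices contain complete proofs.

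## 2. Exploratory Policies and Their Occupancy Flows

We first fix notation, then express exploration as a property of the transition probabilities, and finally record its effect on occupancies. All implied constants are absolute.

### 2.1 Problem Setup and Notation

An MDP has states $[n]=\{1,\dots,n\}$ with $n\ge2$, and $k\ge2$ actions per state. Its data are rewards $R(s,a)$, transition probabilities $P(s'\mid s,a)$, and a discount factor $\gamma\in(0,1)$. A policy $\pi:[n]\to[k]$ has value $V^\pi=(I-\gamma P_\pi)^{-1}R_\pi$ and advantages
$$A^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\pi(s')-V^\pi(s).$$
Howard's algorithm chooses $\pi_{t+1}(s)\in\arg\max_aA^{\pi_t}(s,a)$ at every state. It keeps the current action when that action is a maximizer and breaks other ties arbitrarily. We count the iterations that change the policy.

The *occupancy vector* $x^\pi$ is the solution of
$$x^\pi=\mathbf 1+\gamma P_\pi^\top x^\pi. \tag{1}$$
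Let $\Phi(\pi)=\sum_sV^\pi(s)$. The vector $(I-\gamma P_\sigma)(V^\sigma-V^\pi)$ has entries $A^\pi(s,\sigma(s))$, which gives the standard identity
$$\Phi(\sigma)-\Phi(\pi)=\sum_s x^\sigma(s)\,A^\pi(s,\sigma(s)). \tag{2}$$

### 2.2 Comparable Actions and the Special Case of Exploration

**Definition 2.1 (Comparable actions).** An MDP is *$C$-comparable* if $P(s'\mid s,a)\le C\,P(s'\mid s,b)$ for all $s,s',a,b$.

Transition probabilities may still vanish or be arbitrarily small. The definition implies no bound on mixing or hitting times.

Given any MDP $\mathcal M$, let $\mathcal M_\varepsilon$ have transitions
$$P_\varepsilon(\cdot\mid s,a)=(1-\varepsilon)P(\cdot\mid s,a)+\frac\varepsilon k\sum_bP(\cdot\mid s,b),$$
with rewards averaged in the same way. Each $P_\varepsilon(s'\mid s,a)$ lies between $\varepsilon/k$ and $1-\varepsilon+\varepsilon/k$ times $\sum_bP(s'\mid s,b)$. Hence $\mathcal M_\varepsilon$ is comparable with constant
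$$C_\varepsilon=1+\frac{k(1-\varepsilon)}{\varepsilon}.$$

### 2.3 Rigidity of Occupancy Flows

Adjoin a node $0$ and set $x^\pi(0)=1$. Let $\mathcal K$ be the convex hull of the resulting positive vectors, and write
$$\kappa=4\ln C.$$

**Proposition 2.2 (No large gaps).** *In a $C$-comparable MDP, let $x,y\in\mathcal K$. When the numbers $\ln(y(s)/x(s))$, $0\le s\le n$, are sorted, consecutive numbers differ by at most $\kappa$. In particular, all of them lie in $[-n\kappa,n\kappa]$.*

The last assertion is an entrywise perturbation bound of a familiar kind (O'Cinneide, 1993). Our analysis needs the stronger statement about gaps.

## 3. Algorithms for Improvement and Approximation

We describe the algorithm under study and then a randomized procedure that serves only in its analysis.

### 3.1 Algorithm 1: $\varepsilon$-Greedy Policy Iteration

Starting from any $\pi_0$, repeat the following until the policy no longer changes.

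1. Compute the action values $Q_t$ in $\mathcal M$ of the policy that plays $\pi_t(s)$ with probability $1-\varepsilon$ and a uniform action otherwise.
2. At every state choose $\pi_{t+1}(s)\in\arg\max_aQ_t(s,a)$, keeping $\pi_t(s)$ if possible.

The advantage of $(s,a)$ in $\mathcal M_\varepsilon$ equals $(1-\varepsilon)\big(Q_t(s,a)-Q_t(s,\pi_t(s))\big)$. Algorithm 1 is therefore exactly Howard's algorithm on $\mathcal M_\varepsilon$.

### 3.2 Algorithm 2: Random Envelope Refinement

For a nonempty compact convex set $\mathcal B\subseteq\mathcal K$, define its *envelope* by
$$u_{\mathcal B}(s)=\max_{x\in\mathcal B}\ln x(s).$$
Assume $C\ge2$, and set $J=\lfloor\log_2n\rfloor+1$ and $I=\lceil\log_2(n\kappa)\rceil$. The input is a resolution $\tau>0$.

1. Initialize $\mathcal B=\mathcal K$.
2. Run rounds $i=I,I-1,\dots,0$. Round $i$ has scale $\tau_i=2^i\tau$ and consists of stages $j=1,\dots,J$.
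3. In stage $j$, put $\delta_j=(2-1/j)\tau_i$ and toss a fair coin until it shows tails. After each head, draw $s\in[n]$ uniformly and make the *cut*
$$\mathcal B\leftarrow\{x\in\mathcal B:\ \ln x(s)\le u_{\mathcal B}(s)-\delta_j\}.$$
4. Output $U=u_{\mathcal B}$. If $\mathcal B$ ever becomes empty, stop and output $U=0$.

Locating a point through a few randomly found constraints is in the spirit of Clarkson (1995). The increasing depths $\delta_j$ ensure that only a few cuts need to be made at states that are hard to guess.

## 4. Convergence Theory for Exploratory Policy Iteration

Our main upper bound applies to every MDP with comparable actions.

**Theorem 4.1 (Subexponential convergence).** *Suppose that:*

- **(A1)** *the MDP is $C$-comparable, with $C\ge2$;*
- **(A2)** *$\pi_0,\dots,\pi_T$ is a complete run of Howard's algorithm, with gains $\eta_t=\Phi(\pi_{t+1})-\Phi(\pi_t)$ for $0\le t<T$.*

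*Then:*

1. **(Few scales)** *The integers $\lfloor\log_2\eta_t\rfloor$ take $O(n^2k\kappa)$ distinct values.*
2. **(Few repetitions)** *Let $\mathcal T$ be a set of times sharing one value of $\lfloor\log_2\eta_t\rfloor$. If $x^{\pi_{t'+1}}\le Wx^{\pi_{t+1}}$ for all $t,t'\in\mathcal T$, then $|\mathcal T|\le2W$.*
3. **(Iteration bound)** $T\le k\exp\big(O(\sqrt{n\ln C})\big)$.

*Proof sketch.* Each gain is within a factor $e^{O(n\kappa)}$ of one of $nk$ fixed numbers, which gives the first claim. The second follows from (2) and greediness. For the third, Proposition 4.2 below provides a single vector that approximates a sizable fraction of the occupancies along the run. The first two claims bound the number of these iterations. Details are in Appendix A.3. ∎

### 4.1 Approximation of Occupancy Profiles

**Proposition 4.2 (Random envelopes).** *Assume (A1) and $\tau\ge4J^2\ln n$. For each $x\in\mathcal K$, the output of Algorithm 2 satisfies*
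$$\Pr\big[\,0\le U(s)-\ln x(s)\le2\tau\ \text{ for all }s\,\big]\ \ge\ 2^{-4096\,n\kappa/\tau-(I+1)J}.$$

## 5. Lower Bounds and the Exact Order of Growth

We now show that the square-root exponent is attained by Algorithm 1 itself.

**Theorem 5.1 (A counter that survives exploration).** *There are constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $k\ge2$ and $0<\varepsilon\le1/2$, there is a discounted MDP with $n$ states and $k$ actions on which Algorithm 1, from a suitable initial policy and under any tie-breaking, makes at least*
$$\exp\Big(c\min\big\{n,\sqrt{n\ln C_\varepsilon}\big\}\Big)$$
*iterations.*

*Proof sketch.* A corridor of $L$ states that switch together changes a passage probability by the factor $C_\varepsilon^L$. We build an $m$-bit counter from $4m$ such switches and show that it needs only a ratio $2^{O(m)}$. The number of states is then $O(m+m^2/\ln C_\varepsilon)$. As in Friedmann (2009) and Fearnley (2010), a large improvement is postponed by a stream of small competing ones. Details are in Appendix A.4. ∎

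Let $N(n,k,\varepsilon)$ be the largest number of iterations of Algorithm 1 over all MDPs with $n$ states and $k$ actions, all initial policies, and all tie-breaking choices.

**Corollary 5.2 (Worst-case complexity).** *For $n\ge n_0$ and $k2^{-n}\le\varepsilon\le1/2$,*
$$\ln N(n,k,\varepsilon)=\Theta\big(\sqrt{n\ln(k/\varepsilon)}\big).$$
*For fixed $k$ and any sequence $\varepsilon_n\in(0,1/2]$, we have $N(n,k,\varepsilon_n)=2^{o(n)}$ if and only if $\ln(1/\varepsilon_n)=o(n)$.*

## 6. Coda: Exploration, Flow, and the Cost of Improvement

Exploration is usually introduced for a statistical purpose, to gather information about untried actions. It also has a computational effect when evaluation is exact. A long run of policy iteration requires occupancies that differ by large factors. Under exploration each large factor must be spread over many states, and $n$ states can support only a limited number of them.

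Our bounds concern convergence to the best $\varepsilon$-greedy policy, which may differ from the optimal policy of the original MDP. They do not determine the base of the exponential at $\varepsilon=0$. The leading constant in Corollary 5.2 also remains open, as does an extension to stochastic games, where the opponent's reply changes the occupancies in (2).

## A. Complete Proofs of the Upper and Lower Bounds

### A.1 Proof of Proposition 2.2

For a policy $\pi$ and $s,s'\in[n]$, define weights
$$w_\pi(0,s)=1,\qquad w_\pi(s,0)=1-\gamma,\qquad w_\pi(s,s')=\gamma P(s'\mid s,\pi(s)).$$
By (1), the flow $x^\pi(s)w_\pi(s,s')$ is conserved at every state, and therefore also at node $0$. So equal amounts of flow enter and leave every set of nodes.

Let $w$ be the weights of one fixed policy. For a nonempty proper subset $S$ of $\{0,\dots,n\}$, put
$$F_x(S)=\sum_{s\in S,\ s'\notin S}x(s)w(s,s').$$
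This is positive for $x\in\mathcal K$, because of the edges at node $0$. Every $w_\pi$ is entrywise within a factor $C$ of $w$. Conservation thus gives $F_x(S^c)\le C^2F_x(S)$ for $x=x^\pi$, and by linearity for all $x\in\mathcal K$.

With $f=y/x$, it follows that
$$\big(\min_{S^c}f\big)F_x(S^c)\le F_y(S^c)\le C^2F_y(S)\le C^2\big(\max_Sf\big)F_x(S)\le C^4\big(\max_Sf\big)F_x(S^c).$$
Taking $S$ to be each initial segment of the order by $f$ proves the bound on gaps. The last assertion follows from $f(0)=1$. ∎

### A.2 Proof of Proposition 4.2

Fix $x\in\mathcal K$. During the procedure write
$$e(s)=u_{\mathcal B}(s)-\ln x(s),\qquad M(\delta)=\#\{s\in[n]:e(s)\ge\delta\}.$$
Call an execution *faithful* if, in every stage $j$ of every round:

- each coin shows heads exactly when $M(\delta_j)\ge n2^{-j}$;
- each state $s$ that is drawn satisfies $e(s)\ge\delta_j$.

In a faithful execution no cut removes $x$. Every $e(s)$ is therefore nonnegative and nonincreasing.

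**Step 1: Faithful executions are accurate.** Initially $e\le n\kappa\le4\tau_I$ by Proposition 2.2. Since $n2^{-J}<1$, round $i$ ends with $M(\delta_J)=0$, and so with $e<2\tau_i$. Consequently every round $i$ starts with $e\le4\tau_i$, and the last round ends with $0\le e<2\tau$.

**Step 2: Faithful stages have few cuts.** Fix round $i$ and stage $j$, and put $\delta_0=\tau_i/2$. At the start of the stage,
$$M(\delta_{j-1})\le n2^{1-j}. \tag{3}$$
This is trivial for $j=1$, and otherwise follows from the stopping rule of the preceding stage.

We have $\delta_j-\delta_{j-1}\ge\tau_i/(2j^2)$ and $\ln n\le\tau_i/(4j^2)$. A cut lowers the envelope at the drawn state by at least $\delta_j$. By Lemma B.1, it lowers the envelope by at least $\delta_{j-1}$ at no fewer than $\tau_i/(4j^2\kappa)$ states.

Since $e$ stays nonnegative, each of these states is among those counted in (3). Each can undergo such a decrease at most eight times, because $e\le4\tau_i$ and $\delta_{j-1}\ge\tau_i/2$. The number of cuts in the stage is therefore at most
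$$m_{ij}=\frac{8\,n2^{1-j}}{\tau_i/(4j^2\kappa)}=64\,j^22^{-j}\,\frac{n\kappa}{\tau_i}.$$

**Step 3: Probability of a faithful execution.** Condition on any faithful history. If a cut is required in stage $j$, the coin and the drawn state are both correct with probability at least $2^{-(j+1)}$. If a stop is required, the coin is correct with probability $1/2$. By induction on the number of cuts that can remain, the whole stage is faithful with conditional probability at least $2^{-1-(j+1)m_{ij}}$.

Finally, $\sum_{j\ge1}(j+1)j^22^{-j}=32$ and $\sum_i1/\tau_i\le2/\tau$. Hence
$$\sum_{i,j}\big(1+(j+1)m_{ij}\big)\le(I+1)J+4096\,n\kappa/\tau.\qquad∎$$

### A.3 Proof of Theorem 4.1

Let $a_t(s)=\max_aA^{\pi_t}(s,a)\ge0$. By (2) and greediness, for $t<T$ and every policy $\sigma$,
$$\eta_t=\sum_sx^{\pi_{t+1}}(s)a_t(s)>0,\qquad \Phi(\sigma)-\Phi(\pi_t)\le\sum_sx^\sigma(s)a_t(s). \tag{4}$$

**Part 1: Few scales.** We compare the optimality gap with a single advantage, following Ye (2011). Put $K=e^{n\kappa}$ and $D_t=\Phi(\pi_T)-\Phi(\pi_t)$. Proposition 2.2 and (4) give
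$$\eta_t\le D_t\le K\eta_t.$$
At termination $A^{\pi_T}\le0$, so the $nk$ numbers $c(s,a)=-x^{\pi_T}(s)A^{\pi_T}(s,a)$ are nonnegative. Identity (2) gives
$$D_t=\sum_s\frac{x^{\pi_t}(s)}{x^{\pi_T}(s)}\,c(s,\pi_t(s)).$$
Writing $c_t=\max_sc(s,\pi_t(s))$, we obtain $c_t/K\le D_t\le nKc_t$, and hence
$$c_t/K^2\le\eta_t\le nKc_t.$$
There are at most $nk$ possible values of $c_t$. Thus $\lfloor\log_2\eta_t\rfloor$ takes at most $\Lambda=nk\big(2+\log_2(nK^3)\big)=O(n^2k\kappa)$ values.

**Part 2: Few repetitions.** Let $t$ and $t'$ be the first and last elements of $\mathcal T$. All gains are positive, and those indexed by $\mathcal T$ exceed $\eta_t/2$. By (4),
$$|\mathcal T|\,\frac{\eta_t}2\le\Phi(\pi_{t'+1})-\Phi(\pi_t)\le\sum_sx^{\pi_{t'+1}}(s)a_t(s)\le W\eta_t.$$

**Part 3: Iteration bound.** Choose
$$\tau=\max\{\sqrt{n\kappa},\,4J^2\ln n\}=O(\sqrt{n\kappa}),$$
and let $p$ be the probability bound in Proposition 4.2. By linearity of expectation, some outcome $U$ satisfies $0\le U-\ln x^{\pi_{t+1}}\le2\tau$ for at least $pT$ times $t$. The corresponding occupancies agree within the factor $W=e^{2\tau}$. Parts 1 and 2 give $pT\le2\Lambda e^{2\tau}$, so
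$$\ln T\le\ln k+O\big(\tau+n\kappa/\tau+\ln^2(n\kappa)\big)=\ln k+O(\sqrt{n\kappa}).\qquad∎$$

### A.4 Proof of Theorem 5.1

We define a network of switches, show that it counts in binary, and then realize it as an MDP. Fix $m\ge2$ and a sufficiently large absolute constant $c_0$. Set
$$\theta=2^{-c_0m},\qquad\lambda=\theta^2,\qquad L=\Big\lceil\frac{3c_0m}{\log_2C_\varepsilon}\Big\rceil,\qquad\rho=C_\varepsilon^{-L}\le\theta^3.$$

**Step 1: The network.** There are $2m$ *units*, with variables
$$v=(v_1,\dots,v_{2m})=(y_1,z_1,\dots,y_m,z_m).$$
We call the unit of $y_i$ *bit $i$* and the unit of $z_i$ *follower $i$*. Write $q_i=y_i-z_i$. Each unit $j$ has an affine *target* $g_j(v)$, which depends only on earlier units:
$$g=1-2\sum_{l<i}q_l\quad\text{for bit }i,\qquad g=2y_i-1\quad\text{for follower }i.$$
Bits $i<m$ are *driven*, with drive
$$h=\sum_{l>i}(1-y_l)-\frac12-(m+1)\sum_{l=1}^mq_l.$$
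All other units have $h\equiv0$. Define
$$\ell_{j,\pm}(v)=\pm\theta h_j(v)-v_j,\qquad\ell_{j,0}(v)=g_j(v)-v_j.$$

Each unit has two switches, $+$ and $-$. The weight $\omega_j^\pm$ of a switch is $1$ when it is on and $\rho$ when it is off. A unit is *closed* if both switches are off, and *open* otherwise. Given the switches, let $v$ satisfy
$$\omega_j^+\ell_{j,+}(v)+\omega_j^-\ell_{j,-}(v)+\lambda\ell_{j,0}(v)=0\qquad\text{for all }j. \tag{5}$$
Step 5 shows that policy evaluation supplies such a solution. One *update* turns each switch $(j,\pm)$ on if $\ell_{j,\pm}(v)>0$ and off if $\ell_{j,\pm}(v)<0$.

**Step 2: The switching rule.** Define the *ideal vector* $\bar v$ recursively: $\bar v_j=g_j(\bar v)$ for closed units and $\bar v_j=0$ for open units. Its entries are integers. Thus each $g_j(\bar v)$ is an odd integer, and each driven $h_j(\bar v)$ lies in $\mathbb Z+\frac12$.

With $\Omega_j=\omega_j^++\omega_j^-+\lambda$, equation (5) reads
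$$v_j=\frac{\lambda}{\Omega_j}g_j(v)+\frac{\omega_j^+-\omega_j^-}{\Omega_j}\,\theta h_j(v).$$
The coefficient $\lambda/\Omega_j$ is within $2\theta$ of $1$ for a closed unit and within $2\theta$ of $0$ for an open one. So $v$ satisfies the ideal equations with an error $O(m^2)\,\theta(1+\|v\|_\infty)$.

The ideal system is unit lower triangular, with off-diagonal entries of magnitude at most $2$. Its inverse has $\infty$-norm at most $9^m$. Therefore $\|\bar v\|_\infty\le9^m$ and
$$\|v-\bar v\|_\infty\le O(m^2)\,9^m\theta\,\big(1+9^m+\|v-\bar v\|_\infty\big).$$
For large $c_0$, this gives $\|v-\bar v\|_\infty\le2^{O(m)}\theta$, with an implied constant independent of $c_0$. Consequently all targets, and the drives of driven units, have the same signs at $v$ as at $\bar v$. Their magnitudes at $v$ lie between $1/4$ and $2^{O(m)}$.

Substituting the formula for $v_j$ gives
$$\Omega_j\,\ell_{j,\pm}(v)=\pm(2\omega_j^\mp+\lambda)\,\theta h_j(v)-\lambda g_j(v).$$
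If the unit is driven and $\omega_j^\mp=1$, the first term dominates, since $\lambda=\theta^2$. If $\omega_j^\mp=\rho$, then $2\omega_j^\mp+\lambda\le3\lambda$ and the second term dominates. The second term also decides the sign when $h_j\equiv0$. In particular $\ell_{j,\pm}(v)\ne0$, and we obtain the following rule.

> If unit $j$ is driven and the opposite switch is on, then switch $(j,\pm)$ is on after the update exactly when $\pm h_j(\bar v)>0$. In all other cases, it is on after the update exactly when $g_j(\bar v)<0$.

**Step 3: The network counts.** For $b\in\{0,1\}^m$, a *resting configuration for $b$* is one in which:

- bit $i$ and follower $i$ are closed if $b_i=1$ and open if $b_i=0$;
- every open driven bit has switch $-$ on;
- if $b_m=1$, every open driven bit has switch $+$ off.

Suppose $b\ne(1,\dots,1)$, and let $i$ be the position of its last zero. We show that two updates lead to a resting configuration for the binary successor of $b$.

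*First update.* The ideal values are $y_l=z_l=b_l$, so all $q_l=0$. Every bit has target $1$, and follower $l$ has target $2b_l-1$. Closed units therefore stay closed, and open followers stay open.

An open bit $l<i$ has positive drive, since a zero follows it. Its switch $-$ is on, so the rule leaves it with only $+$ on.

Bit $i$ closes. If $i=m$, this holds because it is undriven and has positive target. If $i<m$, then $b_m=1$, so only its switch $-$ is on. Its drive is $-1/2$ and its target is $1$, so the rule sets both switches off.

*Second update.* The ideal values before bit $i$ are unchanged. Now $y_i=1$, $z_i=0$ and $q_i=1$. All units after follower $i$ are closed. For $l>i$, writing $S_l=\sum_{l'<l}q_{l'}$, we have
$$y_l=1-2S_l,\qquad z_l=2y_l-1,\qquad q_l=1-y_l=2S_l.$$
Hence $S_l=3^{l-i-1}\ge1$, and all these units have negative targets. The total $S=\sum_lq_l$ is at least $1$, so every driven bit has
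$$h\le m+S-\tfrac12-(m+1)S\le-\tfrac12.$$

The rule now has the following effects:

- Closed units up to bit $i$ stay closed, and follower $i$ closes.
- Open followers $l<i$ stay open.
- Open bits $l<i$ pass from having only $+$ on to having only $-$ on.
- Every unit after follower $i$ turns both switches on.

This is a resting configuration for the successor of $b$. For its third condition, note that the new last digit is $1$ only when $i=m$, in which case no unit follows follower $i$.

The configuration with all switches on is resting for $b=0$. Starting there, the network changes for at least $2(2^m-1)\ge2^m$ updates.

**Step 4: Turning signed coefficients into probabilities.** We use a change of variables of the kind associated with hidden Minkowski matrices (Pang and Chandrasekaran, 1985). Put $v=XV$, where
$$X_{jl}=5^j\cdot\begin{cases}-3^l,&l<j,\\ 3^j,&l=j,\\ -1/(2m),&l>j.\end{cases}$$
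We claim that each affine function $V\mapsto\ell_{j,c}(XV)$, for $c\in\{+,-,0\}$, has a positive coefficient on every $V_l$ with $l\ne j$, and a negative sum of coefficients.

For $l\ne j$, the term $-v_j$ contributes $|X_{jl}|$ to the coefficient of $V_l$. For $i<j$ we have $|X_{il}|\le5^{i-j}|X_{jl}|$. The target $g_j$ therefore contributes at most $2\sum_{i<j}|X_{il}|\le|X_{jl}|/2$ in magnitude. Without the drive, the coefficient is at least $1/m$.

The sum of row $j$ of $X$ lies in $[15^j/2,\,15^j]$. Without the drive, the sum of coefficients is thus at most
$$2\sum_{i<j}15^i-\frac{15^j}2<-1.$$
The drive changes each of these quantities by at most $2^{O(m)}\theta$, which proves the claim for large $c_0$.

Choose $H$ larger than the magnitude of every coefficient. We can then write
$$V_j+\frac{\ell_{j,c}(XV)}H=r_{j,c}+\sum_lp_{j,c}(l)V_l,\qquad p_{j,c}\ge0,\quad\sum_lp_{j,c}(l)<1. \tag{6}$$

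**Step 5: The MDP.** Let $\alpha=1-\varepsilon+\varepsilon/k$, so that $\alpha/C_\varepsilon=\varepsilon/k$. There is one absorbing state, and each unit $j$ has the following states.

- **Three exits** $(j,c)$. Exit $(j,c)$ pays $r_{j,c}$ and moves to hub $l$ with probability $p_{j,c}(l)$. Otherwise it moves to the absorbing state.
- **Two corridors** of $L$ states, leading to exits $(j,+)$ and $(j,-)$. At a corridor state, action $1$ advances one step. The other $k-1$ actions return to hub $j$.
- **One hub.** It moves to the start of the $+$ corridor, the start of the $-$ corridor, or exit $(j,0)$, with probabilities proportional to $1$, $1$ and $\lambda\alpha^L$.

Only exits pay rewards, and outside the corridors all $k$ actions are identical. We first take $\gamma=1$. Values are well defined because every policy is absorbed with probability one.

Represent a switch that is on by selecting action $1$ throughout its corridor, and a switch that is off by selecting return actions throughout. Under $\varepsilon$-greedy play, the probability $\beta$ of advancing is then $\alpha$ or $\alpha/C_\varepsilon$, respectively. In both cases $\beta^L=\alpha^L\omega_j^\pm$.

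Let $V$ be the vector of hub values and $v=XV$. By (6), exit $(j,c)$ has value $V_j+\ell_{j,c}(v)/H$. A corridor state $d$ steps before exit $(j,\pm)$ therefore has value
$$V_j+\beta^d\,\ell_{j,\pm}(v)/H.$$
Substituting these values into the Bellman equation of hub $j$ gives exactly (5).

At the same corridor state, the action value of advancing minus that of returning is $\beta^{d-1}\ell_{j,\pm}(v)/H$. This is nonzero and has the same sign along the whole corridor. Thus one iteration of Algorithm 1 performs one update of the network.

Only finitely many comparisons occur, and all are strict apart from those between identical actions. Values are continuous as $\gamma\uparrow1$, so the same run occurs for some $\gamma<1$.

**Step 6: Counting states.** The construction has
$$4m(L+2)+1=O\big(m+m^2/\ln C_\varepsilon\big)$$
states. For $n\ge n_0$ we can therefore take $m=\Omega\big(\min\{n,\sqrt{n\ln C_\varepsilon}\}\big)$ and pad with absorbing states to reach exactly $n$. Step 3 gives at least $2^m$ iterations. ∎

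### A.5 Proof of Corollary 5.2

For $\varepsilon\le1/2$ we have $2\le k/(2\varepsilon)\le C_\varepsilon\le k/\varepsilon$, so $\ln C_\varepsilon=\Theta(\ln(k/\varepsilon))$. Theorem 4.1 applied to $\mathcal M_\varepsilon$, together with Theorem 5.1, gives
$$\Omega\Big(\min\big\{n,\sqrt{n\ln(k/\varepsilon)}\big\}\Big)\le\ln N(n,k,\varepsilon)\le\ln k+O\big(\sqrt{n\ln(k/\varepsilon)}\big).$$
This proves the assertion for fixed $k$. If $k/\varepsilon\le2^n$, then $\ln k\le\sqrt{n\ln(k/\varepsilon)}\le n$, and the two bounds match. ∎

## B. Auxiliary Lemma

**Lemma B.1 (A decrease of the envelope spreads).** *Assume (A1). Let $\mathcal B'\subseteq\mathcal B\subseteq\mathcal K$ be nonempty compact convex sets, and suppose $u_{\mathcal B}(s_0)-u_{\mathcal B'}(s_0)\ge\delta$ for some $s_0\in[n]$. Then for every $\delta'>0$,*
$$\#\{s\in[n]:u_{\mathcal B}(s)-u_{\mathcal B'}(s)\ge\delta'\}\ \ge\ \frac{\delta-\delta'-\ln n}{\kappa}.$$

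*Proof.* Choose $y\in\mathcal B$ with $\ln y(s_0)=u_{\mathcal B}(s_0)$. For each $s\in[n]$, choose a point of $\mathcal B'$ maximizing coordinate $s$, and let $x'\in\mathcal B'$ be the average of these $n$ points. Then
$$u_{\mathcal B'}-\ln n\le\ln x'\le u_{\mathcal B'}.$$
The vector $d=\ln(y/x')$ consequently satisfies
$$d(s_0)\ge\delta,\qquad d(0)=0,\qquad u_{\mathcal B}-u_{\mathcal B'}\ge d-\ln n.$$

Let $q$ be the number of nodes with $d\ge\delta'+\ln n$. Node $0$ is not among them, and each of them belongs to the set in the statement. The $(q+1)$-st largest entry of $d$ is less than $\delta'+\ln n$. By Proposition 2.2 it is also at least $\delta-q\kappa$. Hence $q\kappa>\delta-\delta'-\ln n$. ∎
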